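# Connecting Privacy and Geometry in Thompson Sampling: Tight Trade-offs Between Privacy and Regret Beyond Independent Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much differential privacy Thompson Sampling obtains from its own randomness in linear and Gaussian process bandits. The answer depends on the shape of the action set. Over $T$ rounds and for fixed small $\delta$, the unmodified algorithm has privacy loss $\varepsilon=O(\ln^2T)$ on every finite set or polytope, $\Theta(\sqrt T)$ on every $C^2$ convex body around the origin, and $\Theta(T^{1/p})$ on the $\ell_p$ ball for $1<p\le2$. With the squared exponential kernel on an interval, the loss is at least $T/\mathrm{polylog}(T)$, so naive composition is essentially tight. On the Euclidean ball, a different noise distribution does not help. Every algorithm that perturbs the least squares estimate with fresh symmetric noise and has regret at most $R$, with $\sqrt T\le R\ll T^{2/3}$, has $\varepsilon=\Omega(T^2/R^3)$. Thompson Sampling attains this trade-off up to logarithmic factors.

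## 1. Introduction

We study the privacy of randomized exploration in stochastic bandits, following Tossou & Dimitrakakis (2018), Ou et al. (2024), Hu et al. (2025) and Maciazek (2026). A learning agent repeatedly chooses an action, such as a treatment or a dose, and observes the response of one individual. The actions are public and the responses are sensitive.

Thompson Sampling (TS) chooses each action by maximizing a random model of the mean rewards. With a Gaussian prior, this model is an estimate plus Gaussian noise, just as in the Gaussian privacy mechanism. One may therefore hope that the noise spent on exploration also protects the data.

For independent arms, this hope has real support. In linear bandits and Bayesian optimization, however, actions share information and often form a continuum. The available guarantees there charge for every sampled model and grow polynomially in $T$. Since only the maximizer of each model is published, these guarantees could be very loose.

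We show that they are exponentially loose in some problems and essentially tight in others. What matters is whether the algorithm can keep revealing a feature of its estimate without collecting new data about that feature.

- On a finite set it cannot. An arm that often affects the decision is also pulled often.
- On a curved body, every action reveals the slope of the sampled model. The actions are so close together that the slope is learned slowly.
- With a smooth kernel, the spread of the actions reveals the estimated curvature at the optimum, which is hardly learned at all.

**Preview of results.** Let $c\ge1$ multiply the sampling variance, so that $c=1$ is the unmodified algorithm. Table 1 lists our bounds. The last column gives the regret when $c$ is tuned for $(1,1/T)$-DP.

**Table 1.** Privacy loss for fixed $\delta\le1/10$, and regret under constant privacy.

| Action set | Privacy loss at $c=1$ | Regret under constant privacy |
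|---|---|---|
| Finite set or polytope | $O(\ln^2T)$ | $\tilde O(\sqrt T)$ |
| $C^2$ convex body around $0$ | $\Theta(\sqrt T)$ | $\tilde O(T^{2/3})$, tight on the ball |
| $\ell_p$ ball, $1<p\le2$ | $\Theta(T^{1/p})$ | $\tilde O(T^{(p+2)/(2p+2)})$ |
| Any compact set in $\mathbb R^d$ | $O(T)$, by composition | $\tilde O(T^{3/4})$ |
| Squared exponential kernel | $\tilde\Theta(T)$ | not studied |

## 2. Learning Problem

### 2.1 Stochastic Bandits with Structured Actions

The action set $\mathcal A$ is a compact subset of the unit ball of a Hilbert space $H$. We consider two cases.

- **Linear case.** Here $H=\mathbb R^d$. Taking $\mathcal A$ finite covers every centred Gaussian prior on finitely many arms with variances at most one.
- **Kernel case.** Here $H$ is the reproducing kernel Hilbert space of $e^{-(x-y)^2/2}$, and $\mathcal A=\{\varphi(x):x\in[-1,1]\}$, where $\varphi$ is the feature map. For $g\in H$ we write $g(x)=\langle g,\varphi(x)\rangle$.

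Round $t$ has a measurable reward function $X_t:\mathcal A\to[-1,1]$. The agent plays $a_t$ and observes $y_t=X_t(a_t)$. In a *stochastic instance*, the $X_t$ are independent with $\mathbb EX_t(a)=\langle a,\theta^*\rangle$ and $\|\theta^*\|\le1$. The regret is
$$\mathcal R(T)=\mathbb E\sum_{t=1}^Tr_t,\qquad r_t=\max_{a\in\mathcal A}\langle a-a_t,\theta^*\rangle .$$
The instance is *noiseless* if $X_t(a)=\langle a,\theta^*\rangle$.

### 2.2 Differential Privacy

We use the neighbouring relation of Hu et al. (2025): two reward sequences are neighbours if they differ in one round.

**Definition 2.1.** An algorithm is $(\varepsilon,\delta)$-DP if the laws $P,Q$ of $(a_1,\dots,a_T)$ under any two neighbours satisfy $P(E)\le e^\varepsilon Q(E)+\delta$ for all events $E$. Its *privacy loss* $\varepsilon_T(\delta)$ is the least such $\varepsilon\ge0$. It is $\eta$-GDP if every such pair is at least as hard to distinguish as $\mathcal N(0,1)$ and $\mathcal N(\eta,1)$ (Dong et al., 2022).

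Throughout, $T\ge3$, $L=\ln T$ and $0<\delta\le1/10$. The constant $C$ may change from line to line. It may depend on $\mathcal A$, but never on $T$, $c$, $\delta$ or the rewards. We write $\mathbb P_t,\mathbb E_t$ for conditioning on the rounds before $t$, and $\Phi$ for the standard normal distribution function.

## 3. Related Work

For independent arms, Tossou & Dimitrakakis (2018) state an $O(\ln^2T)$ privacy bound for TS with Gaussian priors. Ou et al. (2024) prove $O(\sqrt T)$-GDP by composition and study variance inflation. Hu et al. (2025) cap the number of samples and obtain $\tilde O(T^{(1-\alpha)/4})$-GDP at an extra factor $\ln^\alpha T$ in regret. We claim nothing new for independent arms.

The closest work on structured problems is Maciazek (2026). It composes Rényi bounds for whole sample paths and obtains polynomial upper bounds for Gaussian process TS. Lu et al. (2026) study the privacy of exploration noise in randomized value iteration. To our knowledge, neither a polylogarithmic bound for correlated arms nor a polynomial lower bound at fixed $\delta$ was known.

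Algorithms that add dedicated privacy noise can reach regret $\tilde O(\sqrt T+1/\varepsilon)$ in linear bandits (Hanna et al., 2022). Our lower bounds concern what exploration noise achieves alone, so they separate the two approaches.

Several ingredients come from earlier work:

- Charging privacy only when a chosen outcome occurs is the idea behind the sparse vector technique and target charging (Cohen & Lyu, 2023).
- Uniform bounds on weighted least squares solutions are classical (Ben-Tal & Teboulle, 1990).
- Rusmevichientong & Tsitsiklis (2010) relate regret to exploration on the sphere.
- Banerjee et al. (2023) prove $\sqrt t$ eigenvalue growth for low-regret algorithms on curved sets. They treat stochastic rewards, whereas privacy requires such growth for every reward sequence.
- Our regret analysis is the argument of Abeille & Lazaric (2017), applied to second moments.

## 4. Structured Thompson Sampling

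### 4.1 The Algorithm

Algorithm 1 is linear TS (Agrawal & Goyal, 2013) or Gaussian process TS (Chowdhury & Gopalan, 2017), with a constant variance scale.

> **Algorithm 1: TS$(c)$.** For $t=1,\dots,T$:
>
> 1. Set $V_t=I+\sum_{s<t}a_s\otimes a_s$ and $\mu_t=V_t^{-1}\sum_{s<t}y_sa_s$.
> 2. Draw a fresh centred Gaussian process $G_t$ on $\mathcal A$ with covariance $\langle a,V_t^{-1}a'\rangle$.
> 3. Play a maximizer $a_t$ of $f_t(a)=\langle a,\mu_t\rangle+\sqrt c\,G_t(a)$, using a fixed rule for ties.

Write $\sigma_t^2(a)=\langle a,V_t^{-1}a\rangle$ and $\|x\|_V^2=\langle x,Vx\rangle$. In the linear case, $f_t(a)=\langle a,\theta_t\rangle$, where $\theta_t=\mu_t+\sqrt c\,V_t^{-1/2}\xi_t$ and $\xi_t\sim\mathcal N(0,I)$.

Fix two neighbours that differ in round $\tau$, and fix the past actions. For $t>\tau$, the two runs have the same $V_t$, and their means are related by
$$\mu_t'=\mu_t+\Delta V_t^{-1}a_\tau,\qquad \Delta=X'_\tau(a_\tau)-X_\tau(a_\tau)\in[-2,2].\tag{1}$$

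### 4.2 Regret Analysis of TS$(c)$

The next lemma supplies the regret side of the trade-off. It is proved in Appendix B.

**Lemma 4.1.** Suppose that the instance is noiseless, or that it is a stochastic linear instance and $c\ge CL$. Then
$$\mathbb E\sum_tr_t^2\le CcL^3\qquad\text{and}\qquad\mathcal R(T)\le C\sqrt{cTL^3}.$$

### 4.3 Privacy Analysis of TS$(c)$

**Theorem 4.2 (finite sets).** If $\mathcal A$ is finite or a polytope, then
$$\varepsilon_T(\delta)\le C\left(\frac{L^2}{c}+\frac{L\sqrt{\ln(1/\delta)}+\ln(1/\delta)}{\sqrt c}\right).$$

*Proof sketch.* Reveal the sampled values from the most pulled arm to the least pulled. A step of this process can affect the decision only if that arm or a later one wins. Its cost can therefore be charged to a pull of an arm whose count is no larger. The $v$-th pull of an arm is charged about $L/(cv)$. Appendix C gives the proof.

**Theorem 4.3 (curved bodies).** Let $d\ge2$. Let $\mathcal A$ be either

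- a convex body with $C^2$ boundary and the origin in its interior, in which case put $p=2$; or
- the unit $\ell_p$ ball, with $1<p\le2$.

Put $W=T^{1/p}/c^{1+1/p}$ and $\nu=W+\ln(T/\delta)/c$. Then
$$W/C-C\ \le\ \varepsilon_T(\delta)\ \le\ C\left(\nu+\sqrt{\nu\ln(1/\delta)}\right).$$
In particular, for fixed $\delta$, we have $\varepsilon_T(\delta)=\Theta(W)$ whenever $W$ exceeds a sufficiently large constant.

*Proof sketch.* For any rewards, the least eigenvalue of $V_t$ grows at least like $c^{1/p}t^{1-1/p}$ once $t\ge c$. This gives the upper bound. On a noiseless instance it grows no faster. Moreover, $a_t$ reveals the direction of $\theta_t$. From this direction an observer can compute a coin that is fair under one neighbour and biased under the other. Appendix D gives the proof.

**Theorem 4.4 (arbitrary sets).** For every compact $\mathcal A$ in the unit ball of $\mathbb R^d$,
$$\varepsilon_T(\delta)\le C\left(\nu+\sqrt{\nu\ln(1/\delta)}\right),\qquad\nu=\ln(T/\delta)\left(\frac Lc+\frac T{c^2}\right),$$
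where $C$ depends only on $d$.

**Theorem 4.5 (Gaussian processes).** In the kernel case, for an absolute constant $C$,
$$\frac{T}{(c\ln T)^C}-4\ \le\ \varepsilon_T(\delta)\ \le\ \frac{2T}c+\sqrt{\frac{8T\ln(2/\delta)}c}.$$

Appendices E and F prove these two theorems.

**Discussion.** Composition gives a leading term $T/c$ for every action set. Theorem 4.4 improves this to $T/c^2$ in finite dimension, up to logarithms. The lower bound of Theorem 4.3 approaches $T/c^2$ as $p\downarrow1$. At $p=1$ itself, the ball is a polytope and the loss drops to $O(\ln^2T)$.

All our lower bounds compare a noiseless, correctly specified instance with a copy in which one reward is changed. The leakage therefore does not require adversarial data.

### 4.4 The Trade-off Between Privacy and Regret

Could another noise distribution do better? Let $\mathcal A$ be the Euclidean unit ball, with $d\ge2$. A *perturbed least squares algorithm* plays $a_t=\theta_t/\|\theta_t\|$, where $\theta_t=\mu_t+Z_t$. If $\theta_t=0$, it plays a fixed unit vector. The noise $Z_t$ is drawn afresh from any law symmetric about the origin, which may depend on $t$, $T$ and the past actions.

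This class contains TS with any variance schedule, non-Gaussian versions of TS, and exploration by fresh symmetric perturbations of past rewards.

**Theorem 4.6.** There is an absolute constant $C$ with the following property. Suppose a perturbed least squares algorithm has regret at most $R$ on the two noiseless instances $\theta^*\in\{e_1,e_2\}$, where $\sqrt T\le R\le T/C$. Then
$$\varepsilon_T(\delta)\ge\frac{T^2}{CR^3}-4 .$$
If the algorithm is $\eta$-GDP, then $\eta^2\ge T^2/(CR^3)$.

Appendix G gives the proof.

**Corollary 4.7.** With a suitable $c$, TS$(c)$ is $(1,1/T)$-DP and has the regret listed in Table 1. On the Euclidean ball, every $(1,1/10)$-DP perturbed least squares algorithm has worst-case regret $\Omega(T^{2/3})$.

*Proof.* In Theorems 4.2, 4.3 and 4.4, take $c/(CL^3)$ equal to $1$, $T^{1/(p+1)}$ and $\sqrt T$, respectively. Then apply Lemma 4.1. For the lower bound, apply Theorem 4.6 with $R$ equal to the larger of $\sqrt T$ and the worst-case regret. If $R>T/C$, there is nothing to prove. ∎

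**Discussion.** On the ball, TS$(c)$ has regret bound $R=\tilde O(\sqrt{cT})$ and privacy loss of order $\sqrt T/c^{3/2}=\tilde O(T^2/R^3)$. Gaussian noise thus attains the whole trade-off curve between $R=\sqrt T$ and $R=T^{2/3}$, up to logarithms. To do better, an algorithm must leave the class. For example, it can keep its noise across rounds, or reuse samples and discard data as Hu et al. (2025) do.

## 5. Conclusion

The privacy loss of Thompson Sampling ranges from polylogarithmic to nearly linear in $T$, depending on the action set. On a fixed finite set, constant privacy costs only logarithmic factors in the $\sqrt T$ regret bound. On the ball, obtaining it from fresh exploration noise raises the regret to $T^{2/3}$.

Our rates hold for a fixed action set. The constant in Theorem 4.2 can be very large, and we did not optimize the power of the logarithm in Theorem 4.5. The sharp dependence on dimension and the exponents for Matérn kernels remain open.

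---

# Appendix

Appendix A collects standard tools. Appendices B to G prove the results of Section 4 in order.

## A. Useful facts

**Fact A.1.** The following hold for every action sequence.

(a) $\langle x,V_t^{-1}x\rangle\ge\langle x,g\rangle^2/\|g\|_{V_t}^2$ for all $g\ne0$.

(b) $\sum_t\sigma_t^2(a_t)\le2\ln\det V_{T+1}$. This is at most $2d\ln(1+T)$ in the linear case, and at most $CL^2$ in the kernel case (Srinivas et al., 2010, Theorem 5).

(c) $\|\mu_t\|_{V_t}^2\le t$ and $\sum_{s\le t}(y_s-\langle a_s,\mu_s\rangle)^2\le2t$.

(d) On a noiseless instance, $\mu_t=\theta^*-V_t^{-1}\theta^*$. Hence $\|\mu_t\|\le1$ and $\|\mu_t-\theta^*\|_{V_t}\le1$.

*Proof.* Part (a) is Cauchy–Schwarz, part (b) follows from $\det V_{t+1}=(1+\sigma_t^2(a_t))\det V_t$, and part (d) is direct. For (c), the minimum of $\|\theta\|^2+\sum_{s\le t}(y_s-\langle a_s,\theta\rangle)^2$ equals $\sum_{s\le t}y_s^2-\|\mu_{t+1}\|_{V_{t+1}}^2$ and lies in $[0,t]$. Round $s$ increases this minimum by $(y_s-\langle a_s,\mu_s\rangle)^2/(1+\sigma_s^2(a_s))$. ∎

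**Fact A.2 (Azuma–Hoeffding).** If each of $t$ successive events has conditional probability at least $\pi$, then fewer than $(\pi-\gamma)t$ of them occur with probability at most $e^{-2\gamma^2t}$.

**Lemma A.3.** Suppose that for every reward sequence, $\frac4c\sum_t\max_a\sigma_t^2(a)\le\nu$ with probability at least $1-\delta/2$. Then $\varepsilon_T(\delta)\le\nu/2+\sqrt{2\nu\ln(2/\delta)}$.

*Proof.* Release all sampled models. By (1), their log-likelihood ratio under $P$ is $\sum_{t>\tau}(m_t^2/2+m_tN_t)$. Here $m_t^2=\Delta^2\sigma_t^2(a_\tau)/c$ is predictable and $N_t$ is conditionally standard normal. The exponential martingale bound gives
$$P\Big(\sum m_t^2\le\nu,\ \sum m_tN_t>x\Big)\le e^{-x^2/(2\nu)}.$$
So the log-likelihood ratio exceeds the stated value with probability at most $\delta$. ∎

For two neighbours, let $\beta_t$ be the total variation distance between the two conditional laws of $a_t$, given the same past actions.

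**Lemma A.4.** If $P(\sum_t\beta_t^2\ge B)\ge1/4$, then $\varepsilon_T(\delta)\ge B-4$. If the algorithm is also $\eta$-GDP, then $\eta^2\ge B$.

*Proof.* Let $\pi,\pi'$ be densities of $P,Q$, and let $E=\{\sum\beta_t^2\ge B\}$. The conditional Hellinger affinity in round $t$ is at most $\sqrt{1-\beta_t^2}\le e^{-\beta_t^2/2}$. Integrating backwards in time gives $\int\sqrt{\pi\pi'}\,e^{\sum\beta_t^2/2}\le1$. Under $(\varepsilon,\delta)$-DP, therefore,
$$0.15\le P(E)-\delta\le\int_E\min(\pi,e^\varepsilon\pi')\le e^{\varepsilon/2}\int_E\sqrt{\pi\pi'}\le e^{(\varepsilon-B)/2}.$$
Under $\eta$-GDP, data processing, the chain rule and Pinsker's inequality give $\eta^2/2\ge\mathrm{KL}(P\|Q)\ge2\mathbb E\sum\beta_t^2\ge B/2$. ∎

**Lemma A.5.** Let $f$ be a random function and $w$ a fixed function. Let $a$ maximize $f$ and let $a'$ maximize $f+w$. Suppose that for constants $w_0$ and $r,g>0$, with probability at least $1/2$,
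$$|w(a)-w_0|\le r\qquad\text{and}\qquad w(a')-w(a)\ge g.$$
Then the laws of $a$ and $a'$ are at total variation distance at least $\frac16\min(1,g/r)$.

*Proof.* Adding the two optimality inequalities shows that $w(a')\ge w(a)$ always. Let $\psi$ be $(w-w_0+r)/(3r)$, clipped to $[0,1]$. Then $\psi(a')-\psi(a)$ is nonnegative, and it is at least $\frac13\min(1,g/r)$ on the given event. ∎

In the lower bounds, the *unit neighbour at round $\tau$* subtracts $1$ from $X_\tau(a)$ where $X_\tau(a)\ge0$ and adds $1$ elsewhere. Thus $|\Delta|=1$.

## B. Proofs for Lemma 4.1

Consider a round with $\|\mu_t-\theta^*\|_{V_t}\le\sqrt c$. Let $f^*$ be the optimal mean reward. Then
$$r_t\le(f^*-\max f_t)_++\sqrt c\,\big(|G_t(a_t)|+\sigma_t(a_t)\big).$$
Let $\bar f$ be a conditionally independent copy of $f_t$, with maximizer $\bar a$. Evaluating $\bar f$ at an optimal action gives $\mathbb P_t(\max\bar f\ge f^*)\ge\Phi(-1)$. Hence
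$$\Phi(-1)\,\mathbb E_t(f^*-\max f_t)_+^2\le\mathbb E_t\big(\bar f(\bar a)-f_t(\bar a)\big)^2=c\,\mathbb E_t\big[G_t(a_t)^2+\sigma_t^2(a_t)\big].$$

We claim that
$$\mathbb E_tG_t(a_t)^2\le CL\,\mathbb E_t\sigma_t^2(a_t)+C/T.\tag{2}$$
In the linear case, this follows from $G_t(a_t)^2\le CL\sigma_t^2(a_t)+(\|\xi_t\|^2-CL)_+$.

In the kernel case, $G_t$ has smooth paths. For $j=0,1,2,3$, we have $\|\varphi^{(j)}(x)\|^2=1,1,3,15$, and this also bounds the variance of $G_t^{(j)}(x)$. The inequality $\sup g^2\le C\int(g^2+g'^2)$ then gives
$$\mathbb E_t\sup|G_t'|^2+\mathbb E_t\sup|G_t''|^2\le C.\tag{3}$$
Round the maximizer to a grid of spacing $1/T$. This changes $G_t$ by at most $\sup|G_t'|/T$ and $\sigma_t$ by at most $1/T$. At each grid point $x$, we have $\mathbb E_t(G_t(x)^2-8L\sigma_t^2(x))_+\le2T^{-4}$. Summing over the grid proves (2).

Thus $\mathbb E_tr_t^2\le CcL\,\mathbb E_t\sigma_t^2(a_t)+Cc/T$ in every such round. On a noiseless instance all rounds qualify, by Fact A.1(d). On a stochastic linear instance, with probability at least $1-1/T$,
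$$\|\mu_t-\theta^*\|_{V_t}\le1+\sqrt{2L+d\ln(1+T)}\quad\text{for all }t\le T$$
(Abbasi-Yadkori et al., 2011, Theorem 2). For $c\ge CL$, the remaining rounds therefore contribute at most $4$ in expectation. Fact A.1(b) gives the first claim, and Cauchy–Schwarz gives the second. ∎

## C. Proofs for Theorem 4.2

On a polytope the maximizer is almost surely a vertex, so let $\mathcal A$ consist of distinct vectors $b_1,\dots,b_K$. Fix neighbours, a round $t>\tau$ and the past. Relabel the arms so that their pull counts satisfy $n_1\ge\dots\ge n_K$, and put
$$\omega_i=\min\{1,L/(n_i+1)\}.$$
Then $\omega_1\le\dots\le\omega_K$.

For $u$ between $0$ and $\Delta$, let $\theta\sim\mathcal N(\mu_t+uV_t^{-1}a_\tau,\,cV_t^{-1})$. Its density is proportional to $e^{-F(\theta)/(2c)}$, where
$$F(\theta)=\|\theta\|^2+\sum_in_i(\langle b_i,\theta\rangle-z_i)^2$$
for some $z_i\in[-1,1]$. Steps 1 to 4 hold uniformly in $u$ and in the counts.

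**Step 1: bounded minimizers.** Let $U$ be a fixed subspace. For any $x_0$ and $z$, the minimizer of $F$ over $x_0+U$ has norm at most $C(\|x_0\|+\max_i|z_i|)$.

Indeed, in coordinates on $U$ this is a weighted least squares problem with a fixed design matrix of full column rank. By Cramer's rule and the Cauchy–Binet formula, its solution is a convex combination of the solutions of the nonsingular square subsystems (Ben-Tal & Teboulle, 1990). Those solutions do not depend on the weights and are linear in $(x_0,z)$. We use only finitely many subspaces, all determined by $\mathcal A$.

**Step 2: bounded conditional means.** Let $Y_l=\arg\max_{i\le l}\langle b_i,\theta\rangle$ and $Y=(Y_1,\dots,Y_K)$. The pulled arm is $Y_K$. We prove privacy even when all of $Y$ is released.

Up to a null set, an event $\{Y=y\}$ of positive probability is a cone $\mathcal C$ cut out by inequalities $\langle b_i-b_k,\theta\rangle\ge0$. The minimizer $\theta^\circ$ of $F$ on $\mathcal C$ also minimizes $F$ on the subspace defined by its active constraints. So $\|\theta^\circ\|\le C$ by Step 1.

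For $0<r\le1$, convexity of $\mathcal C$ gives
$$r^d\int_{\mathcal C}e^{-F(\theta^\circ+r(\theta-\theta^\circ))/(2c)}\,d\theta\le\int_{\mathcal C}e^{-F(\theta)/(2c)}\,d\theta ,$$
with equality at $r=1$. Differentiating there yields $\mathbb E[\langle\nabla F(\theta),\theta-\theta^\circ\rangle\mid Y=y]\le2cd$. On $\mathcal C$, this inner product is at least $2\|\theta-\theta^\circ\|^2$. Step 1 also gives $\|\mathbb E\theta\|\le C$. With $\zeta=\theta-\mathbb E\theta$, we conclude that
$$\|\mathbb E[\zeta\mid Y]\|\le C\sqrt c.\tag{4}$$

**Step 3: splitting the score.** Put $\Pi_l\zeta=\mathbb E[\zeta\mid\langle b_i,\zeta\rangle,\ i\le l]$, with $\Pi_0=0$. This vector minimizes $\|x\|_{V_t}^2$ subject to $\langle b_i,x\rangle=\langle b_i,\zeta\rangle$ for $i\le l$. Apply Step 1 with $z=0$ and $x_0$ the Euclidean projection of $\zeta$ onto the span of $b_1,\dots,b_l$. This gives
$$\|\Pi_l\zeta\|\le C\max_{i\le l}|\langle b_i,\zeta\rangle|.$$

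Define $D_l=\langle a_\tau,(\Pi_l-\Pi_{l-1})\zeta\rangle/c$. These variables have three properties.

- Their sum is $\langle a_\tau,\zeta\rangle/c$, the derivative in $u$ of the log density.
- $D_l$ is centred Gaussian and independent of $(Y_1,\dots,Y_{l-1})$.
- $\operatorname{Var}D_l\le C/(c(n_l+1))$, because $\operatorname{Var}\langle b_i,\zeta\rangle\le c/(n_i+1)$.

Let $g_l(y)=\mathbb E[D_l\mid Y=y]$. By (4), $|g_l|\le C/\sqrt c$. A centred Gaussian $D$ satisfies $|\mathbb E[D\mid E]|^2\le2\operatorname{Var}(D)\ln(1/\mathbb P(E))$ for any event $E$. Hence
$$|g_l(y)|\le C\sqrt{\omega_l/c}\qquad\text{whenever }\mathbb P(Y=y)\ge1/T.\tag{5}$$
The other values of $Y$ have total probability at most $2^K/T$.

**Step 4: charging the pulled arm.** Given $(Y_1,\dots,Y_{l-1})$, the variable $g_l(Y)$ has mean zero, and at most one continuation has $Y_K<l$. Therefore
$$\mathbb E|g_l|\le2\,\mathbb E\big[|g_l|\mathbf 1\{Y_K\ge l\}\big].$$
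Using (5) twice gives
$$\mathbb Eg_l^2\le\frac Cc\Big(\omega_l\,\mathbb P(Y_K\ge l)+\frac1T\Big)\le\frac Cc\Big(\mathbb E\omega_{Y_K}+\frac1T\Big).$$

**Step 5: composition.** Let $\pi_u$ be the law of $Y$, so that $\frac d{du}\ln\pi_u=\sum_lg_l$. Put $\Lambda=\ln(\pi_0/\pi_\Delta)$. Then $|\Lambda|\le C/\sqrt c$, and all the $\pi_u$ agree up to constant factors. Integrating Step 4 over $u$ gives, under $\pi_0$,
$$\mathbb E\Lambda^2\le\frac Cc\Big(\mathbb E\omega_{Y_K}+\frac1T\Big).$$

Let $0<\alpha\le\sqrt c$, so that $|\alpha\Lambda|\le C$. Since $\mathbb Ee^{-\Lambda}=1$, Taylor's theorem gives $\mathbb Ee^{\alpha\Lambda}\le1+C\alpha(1+\alpha)\mathbb E\Lambda^2$. For $\kappa\in[0,1]$, we also have $\mathbb E[e^{\alpha\Lambda}(1-e^{-\kappa\omega_{Y_K}})]\ge\kappa\,\mathbb E\omega_{Y_K}/C$.

Choose $\kappa=C_1\alpha(1+\alpha)/c$ with $C_1$ large, and restrict to $\alpha\le\sqrt c/(2C_1)$ so that $\kappa\le1$. Then
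$$\mathbb E\exp(\alpha\Lambda-\kappa\omega_{Y_K})\le1+\kappa/T.$$
Along any run, the charges $\omega_{Y_K}$ sum to at most $KL(1+L)$. Multiplying over rounds gives $\mathbb E\exp(\alpha\sum_t\Lambda_t)\le e^{C\kappa L^2}$. By Markov's inequality,
$$\varepsilon_T(\delta)\le C(1+\alpha)L^2/c+\ln(1/\delta)/\alpha.$$
Take $\alpha=\sqrt c\,\min\{1/(2C_1),\sqrt{\ln(1/\delta)}/L\}$. ∎

## D. Proofs for Theorem 4.3

Let $q=p/(p-1)$. Let $A(\theta)$ maximize $\langle a,\theta\rangle$ over $\mathcal A$, and let $h(\theta)$ be the maximum value. Put $M(\theta)=h(\theta)^{q-1}A(\theta)$.

**Lemma D.1.** There are $\kappa>0$, $a^*\in\mathcal A$ and $\theta^*$ with $\|\theta^*\|\le1$ and $\langle a^*,\theta^*\rangle>0$ such that, for all $\theta,\theta'$,
$$\langle M(\theta)-M(\theta'),\theta-\theta'\rangle\ge\kappa\|\theta-\theta'\|^q,\tag{6}$$
$$\|A(\theta)-a^*\|\le C\|\theta-\theta^*\|^{q-1}.\tag{7}$$

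*Proof.* For a $C^2$ body, let $\gamma$ be its gauge. The function $\gamma^2/2$ is convex, $2$-homogeneous and $C^2$ away from the origin, so its gradient is Lipschitz. That gradient maps $M(\theta)$ to $\theta$. Thus (6) is the co-coercivity of the gradient of a smooth convex function.

Take $\theta^*=a^*$ to be a point of $\mathcal A$ of largest norm. For $a=A(\theta)$,
$$\|a-a^*\|^2\le2\langle a^*-a,a^*\rangle\le2\langle a^*-a,a^*-\theta\rangle ,$$
which gives (7).

For the $\ell_p$ ball, $h(\theta)=\|\theta\|_q$ and $M_i(\theta)=\operatorname{sign}(\theta_i)|\theta_i|^{q-1}$. Coordinate $i$ contributes at least $2^{2-q}|\theta_i-\theta_i'|^q$ to the left side of (6), which proves (6). Take $\theta^*=a^*=e_1$. If $\|\theta-e_1\|\le1/2$, then $|A_i(\theta)|\le C|\theta_i|^{q-1}$ for $i\ge2$, and $1-A_1(\theta)\le C\sum_{i\ge2}|\theta_i|^q$. Otherwise (7) is trivial. ∎

Let $\lambda_t$ be the least eigenvalue of $V_t$.

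**Lemma D.2.** For every reward sequence and every $t$, with probability at least $1-e^{-0.08t}$,
$$\lambda_{t+1}\ge\min\{t,\ c^{1/p}t^{1/q}\}/C.$$

*Proof.* Let $u_s$ be a unit eigenvector for $\lambda_s$. By the Sherman–Morrison formula, round $s$ decreases $\operatorname{tr}V_s^{-1}$ by at least $\langle a_s,u_s\rangle^2/(2\lambda_s^2)$. Since $\operatorname{tr}V_s^{-1}\le d/\lambda_s$, the reciprocal of the trace increases by at least $\langle a_s,u_s\rangle^2/(2d^2)$. Hence
$$\lambda_{t+1}\ge\frac1{\operatorname{tr}V_{t+1}^{-1}}\ge\frac1{2d^2}\sum_{s\le t}\langle a_s,u_s\rangle^2.\tag{8}$$

Put $b_s=\sqrt{c/\lambda_s}$. Given the past, $\langle\theta_s,u_s\rangle$ is Gaussian with standard deviation $b_s$. It is independent of the component of $\theta_s$ orthogonal to $u_s$. Fix that component. By (6), the values of $\langle\theta_s,u_s\rangle$ for which
$$|\langle M(\theta_s),u_s\rangle|<\tfrac\kappa2(b_s/4)^{q-1}$$
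form a set of diameter at most $b_s/4$. This event has probability at most $0.1$. So does the event $\|\theta_s-\mu_s\|>b_s\sqrt{10d}$.

By Fact A.2, with probability at least $1-e^{-0.08t}$, at least $0.6t$ rounds avoid both events. By Fact A.1(c), at least $t/2$ rounds have $|\langle a_s,\mu_s\rangle|\le3$. So at least $t/10$ rounds have all three properties. In such a round, $h(\theta_s)\le3+b_s\sqrt{10d}$, and therefore
$$|\langle a_s,u_s\rangle|=\frac{|\langle M(\theta_s),u_s\rangle|}{h(\theta_s)^{q-1}}\ge\frac{\min(1,b_s)^{q-1}}C.$$
Since $b_s^2\ge c/\lambda_{t+1}$, (8) gives $\lambda_{t+1}\ge(t/C)\min(1,c/\lambda_{t+1})^{q-1}$. Solving for $\lambda_{t+1}$ proves the lemma. ∎

**Upper bound.** Apply Lemma D.2 to all $t\ge C\ln(1/\delta)$ with a union bound. With probability at least $1-\delta/2$,
$$\sum_t\max_a\sigma_t^2(a)\le\sum_t\lambda_t^{-1}\le C\big(\ln(T/\delta)+(T/c)^{1/p}\big).$$
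Lemma A.3 gives the claim.

**Lower bound.** Let $P$ be the run on the noiseless instance $\theta^*$, and let $Q$ be the run on its unit neighbour at round $1$.

By Fact A.1(d), $\|\theta_t-\theta^*\|\le b_t(1+\|\xi_t\|)$. For $t\ge c+1$, (7) and Lemma D.2 give
$$\mathbb E\|a_t-a^*\|^2\le C(c/t)^{1/p}+4e^{-0.08(t-1)}.$$
For smaller $t$ this is trivial. By Markov's inequality, with probability at least $3/4$,
$$1+\sum_t\|a_t-a^*\|^2\le S:=Cc^{1/p}T^{1/q}.\tag{9}$$

Every boundary point of $\mathcal A$ has a unique outer unit normal. Thus $a_t$ determines the direction of $\theta_t$. It also follows that $a_1$ almost surely avoids the two boundary points on the line $\mathbb Ra^*$. Choose $\kappa_1>0$, depending only on $\mathcal A$, such that $a_1$ is at distance at least $\kappa_1$ from this line with probability at least $3/4$. We work on the intersection of this event with (9).

We may assume $S\le T/C_2$ for a large constant $C_2$. Otherwise $W\le C$, and the lower bound is vacuous. Fix $t>T/2$.

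Apply Fact A.1(a) with $g$ the component of $a_1$ orthogonal to $a^*$. By (9), $\sigma_t^2(a_1)\ge\kappa_1^2/S$. Also,
$$\|\mu_t\|_{V_t}\ge\|\theta^*\|_{V_t}-1\ge\sqrt{t-1}\,\langle a^*,\theta^*\rangle-\sqrt S-1\ge\sqrt T/C.$$
Consequently,
$$m^2:=\sigma_t^2(a_1)-\frac{\langle a_1,\mu_t\rangle^2}{\|\mu_t\|_{V_t}^2}\ge\frac{\kappa_1^2}{2S}.$$

Define
$$z=a_1-\frac{\langle a_1,\mu_t\rangle}{\|\mu_t\|_{V_t}^2}V_t\mu_t.$$
Then $\langle z,\mu_t\rangle=0$ and $\langle z,V_t^{-1}a_1\rangle=\langle z,V_t^{-1}z\rangle=m^2$. By (1), $\langle z,\theta_t\rangle$ has law $\mathcal N(0,cm^2)$ under $P$ and $\mathcal N(\pm m^2,cm^2)$ under $Q$. Given the past, its sign is a function of $a_t$. Since $m\le1$,
$$\beta_t\ge\Phi(m/\sqrt c)-\tfrac12\ge\frac m{3\sqrt c}.$$
Hence $\sum_t\beta_t^2\ge T/(CcS)\ge W/C$ with probability at least $1/2$. Lemma A.4 completes the proof. ∎

## E. Proofs for Theorem 4.4

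Let $\bar\sigma_t=\max_a\sigma_t(a)$, attained at $a^\circ$. The sequence $\bar\sigma_t$ is nonincreasing and at most $1$.

For $t\le c$, Fact A.1(c) gives $|\langle a,\mu_t\rangle|\le\sqrt c\,\sigma_t(a)$ for all $a$. With conditional probability at least $\Phi(-2)-0.01>0.01$, both $G_t(a^\circ)\ge2\bar\sigma_t$ and $\|\xi_t\|\le10\sqrt d$ hold. In that case,
$$\sqrt c\,\bar\sigma_t\le f_t(a^\circ)\le f_t(a_t)\le\sqrt c\,(1+10\sqrt d)\,\sigma_t(a_t).$$

By Fact A.2 and a union bound, with probability at least $1-\delta/2$, this happens in at least $t/200$ of the first $t$ rounds whenever $C\ln(1/\delta)\le t\le\min(c,T)$. For these $t$, Fact A.1(b) gives $t\bar\sigma_t^2\le CL$. By monotonicity and $\bar\sigma_t\le1$,
$$\bar\sigma_t^2\le\frac{C\ln(T/\delta)}{\min(t,c)}\qquad\text{for all }t\le T.$$
Sum over $t$ and apply Lemma A.3. ∎

## F. Proofs for Theorem 4.5

The upper bound is Lemma A.3 with $\nu=4T/c$.

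For the lower bound, let $P$ be the run on the noiseless instance $\theta^*=\varphi(0)$, whose reward function is $e^{-x^2/2}$. Write $a_t=\varphi(x_t)$, so that $r_t\ge x_t^2/3$. Every $g\in H$ satisfies $|g'|\le\|g\|$, $|g''|\le2\|g\|$ and $|g'''|\le4\|g\|$.

Let $\ell=C_0cL^3$, where $C_0\ge100$ is a large absolute constant. By Lemma 4.1, Fact A.1(d) and (3),
$$\mathbb E\sum_tx_t^4\le\ell,\qquad\mathbb P_t(\sup|f_t''|>\ell)\le1/\ell.$$
We prove that $\varepsilon_T(\delta)\ge T\ell^{-101}-4$, which implies the theorem. We may assume $T\ge\ell^{101}$. The event
$$E_0=\Big\{\sum_tx_t^4\le\ell^2,\ \ \sum_t\mathbb E_tx_t^4\le\ell^2\Big\}$$
has probability at least $1-2/\ell$. Put $\rho_t=\ell t^{-1/4}$, $J_t=[-\rho_t,\rho_t]$ and $n=\lceil\ell^{20}\rceil$.

**Step 1: the action is spread out.** Suppose $t\ge n$ and $\sum_{s<t}x_s^4\le\ell^2$. We claim that
$$\mathbb P_t(x_t\in I)\le2/\ell\quad\text{for every interval }I\subseteq J_t\text{ of length at most }\rho_t/\ell^5.\tag{10}$$

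Fix $y\in I$ and let $g=\varphi'(y)$, that is, $g(x)=(x-y)e^{-(x-y)^2/2}$. Then $\|g\|=1$ and
$$\|g\|_{V_t}^2\le1+2\sum_{s<t}x_s^2+2t\rho_t^2\le5\ell^2\sqrt t.$$
By Fact A.1(a), $f_t'(y)$ has conditional standard deviation at least $1/(3\ell t^{1/4})$.

If $x_t\in I$, then $x_t$ is an interior maximizer, so $f_t'(x_t)=0$. If also $\sup|f_t''|\le\ell$, then $|f_t'(y)|\le\ell|I|$. The last event has probability at most $3\ell^2t^{1/4}|I|\le1/\ell$. This proves (10).

**Step 2: three early rounds.** Fix three rounds $\tau_1<\tau_2<\tau_3$ in $[n,2n]$ with $\mathbb Ex_{\tau_i}^4\le2\ell/n$. They exist because $\mathbb E\sum_tx_t^4\le\ell$.

Each $x_{\tau_i}$ lies outside $J_{\tau_i}$ with probability at most $4/\ell^3$. Also, $\ell^{-4}/2\le\rho_{\tau_i}\le\ell^{-4}$. Applying (10) to each of the three pairs shows that, with probability at least $3/4$,
$$E_0\text{ holds},\qquad|x_{\tau_i}|\le\ell^{-4},\qquad|x_{\tau_i}-x_{\tau_k}|\ge\ell^{-10}\quad(i\ne k).\tag{11}$$
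We work on this event.

**Step 3: one of these rounds still influences the curvature.** Fix $t>T/2$, and let $u=V_t^{-1}\varphi''(0)$, so $\|u\|\le2$. The function $g(x)=x^2e^{-x^2/2}$ has $\|g\|^2=2$ and $g''(0)=2$. On $E_0$, it satisfies $\|g\|_{V_t}^2\le2+\ell^2$. Fact A.1(a) gives
$$u''(0)=\langle\varphi''(0),V_t^{-1}\varphi''(0)\rangle\ge2\ell^{-2}.$$
Hence $u''\ge\ell^{-2}$ on $[-\ell^{-4},\ell^{-4}]$.

The second divided difference of $u$ at the three points $x_{\tau_i}$ is therefore at least $\ell^{-2}/2$. By (11), it is at most $3\ell^{20}\max_i|u(x_{\tau_i})|$. So some index $i$, depending on $t$, has $|u(x_{\tau_i})|\ge\ell^{-23}$.

The unit neighbour at round $\tau_i$ shifts the mean by $w=\pm V_t^{-1}\varphi(x_{\tau_i})$. We have $\|w\|\le1$. Since $V_t$ is self-adjoint,
$$b:=|w''(0)|=|u(x_{\tau_i})|\ge\ell^{-23}.$$

**Step 4: the action reveals this influence.** On $E_0$, at least $T/4$ rounds $t>T/2$ have $\mathbb E_tx_t^4\le4\ell^2/T$. Fix one of them. Then $\mathbb P_t(x_t\notin J_t)\le4/\ell^2$.

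Since $\rho_t\le\ell^{-24}$, we have $b/2\le|w''|\le3b/2$ on $J_t$. Thus $w'$ is monotone there, and
$$D:=\max_{J_t}|w'|\ge b\rho_t/2.$$
The set $\{x\in J_t:|w'(x)|<D/\ell^6\}$ is an interval. If it is nonempty, then $D\le4b\rho_t$, so its length is at most $16\rho_t/\ell^6\le\rho_t/\ell^5$. By (10), with conditional probability at least $1/2$,
$$x_t\in J_t,\qquad|w'(x_t)|\ge D/\ell^6,\qquad\sup|f_t''|\le\ell.$$

On this event, $f_t+w$ has derivative $w'(x_t)$ at $x_t$, and its second derivative is bounded by $2\ell$. A step of size $w'(x_t)/(2\ell)$ stays in $[-1,1]$ and increases $f_t+w$ by at least $w'(x_t)^2/(4\ell)$. Let $x'$ maximize $f_t+w$. Since $f_t(x')\le f_t(x_t)$,
$$w(x')-w(x_t)\ge\frac{D^2}{4\ell^{13}}.$$
Also $|w(x_t)-w(0)|\le D\rho_t$. For the neighbour at $\tau_i$, Lemma A.5 now gives
$$\beta_t\ge\frac16\min\Big(1,\frac b{8\ell^{13}}\Big)\ge\ell^{-37}.$$

**Step 5: conclusion.** On the event (11), one of the three indices serves at least $T/12$ rounds. Hence one fixed neighbour satisfies $\sum_t\beta_t^2\ge T\ell^{-75}$ with probability at least $1/4$. Lemma A.4 completes the proof. ∎

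## G. Proofs for Theorem 4.6

The law of $a_1$ does not depend on the rewards. For one $i\in\{1,2\}$, we have $\langle a_1,e_i\rangle^2\le1/2$ with probability at least $1/2$. Say $i=1$. Let $P$ be the run on the noiseless instance $e_1$, and let $Q$ be the run on its unit neighbour at round $1$.

By Markov's inequality, with $P$-probability at least $1/4$,
$$\langle a_1,e_1\rangle^2\le\tfrac12,\qquad\sum_tr_t\le8R,\qquad\sum_t\mathbb E_tr_t\le8R.$$
We work on this event. Since $\|a_t-e_1\|^2=2r_t$, we have $1+\sum_t\|a_t-e_1\|^2\le S:=17R$. At least $T/4$ rounds $t>T/2$ have $\mathbb E_tr_t\le\rho:=32R/T$. Fix one of them.

**The shift is not too small, and is nearly orthogonal to $e_1$.** Let $w=\Delta V_t^{-1}a_1$ and $u=w/\|w\|$. Apply Fact A.1(a) with $g$ the component of $a_1$ orthogonal to $e_1$. This gives
$$1\ge\|w\|\ge\sigma_t^2(a_1)\ge\frac1{2S}.$$
Since $\|w\|_{V_t}^2=\sigma_t^2(a_1)\le\|w\|$, we also have
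$$\sqrt{t-1}\,|\langle w,e_1\rangle|-\sqrt S\,\|w\|\le\|w\|_{V_t}\le\sqrt{\|w\|}\le\sqrt{2S}\,\|w\|.$$
For $R\le T/C$ with $C$ large, it follows that $|\langle u,e_1\rangle|\le1/4$. We may also assume $\sqrt{8\rho}\le1/4$.

**The sample is usually short and well aligned.** With conditional probability at least $3/4$, we have $r_t\le4\rho$, and hence $\|a_t-e_1\|\le\sqrt{8\rho}$.

Suppose that in addition $\|\theta_t\|>3$. Then $\langle\theta_t,e_1\rangle>2$. Since $\|\mu_t\|\le1$, the reflected sample $2\mu_t-\theta_t$ has a negative first coordinate, so it would incur regret greater than $1$. The reflected sample has the same conditional law as $\theta_t$. This case therefore has probability at most $\rho\le1/4$.

So with conditional probability at least $1/2$,
$$\|\theta_t\|\le3,\qquad|\langle a_t-e_1,u\rangle|\le\sqrt{8\rho},\qquad|\langle a_t,u\rangle|\le\tfrac12.$$

**The shift moves the action.** Given the past actions, the noise has the same law in both runs. Couple them with the same $Z_t$, so that the second run plays a maximizer $a'$ of $\langle\cdot,\theta_t+w\rangle$.

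Work on the event above, and put $\alpha=\langle a_t,u\rangle$. If $\theta_t\ne0$, then $\langle a',u\rangle=\psi(\|w\|/\|\theta_t\|)$, where
$$\psi(x)=\frac{\alpha+x}{\sqrt{1+2\alpha x+x^2}},\qquad\psi'(x)=\frac{1-\alpha^2}{(1+2\alpha x+x^2)^{3/2}}.$$
The function $\psi$ is increasing, and $\psi'\ge3/32$ on $[0,1]$. Therefore $\langle a'-a_t,u\rangle\ge\|w\|/32$. This also holds if $\theta_t=0$, since then $a'=u$.

Lemma A.5 and the assumption $R\ge\sqrt T$ give
$$\beta_t\ge\frac16\min\Big(1,\frac{\|w\|}{32\sqrt{8\rho}}\Big)\ge\frac{\sqrt T}{CR^{3/2}}.$$
Summing over at least $T/4$ rounds yields $\sum_t\beta_t^2\ge T^2/(CR^3)$ with probability at least $1/4$. Both claims follow from Lemma A.4. ∎
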